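# A Sharp Threshold for Symmetric Nonlinear Equations under a Two-Sided Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global convergence theorems for symmetric nonlinear equations $F(x)=0$ usually require a nonsingular Jacobian. We ask whether the global error bound $\mu\,\mathrm{dist}(x,X^*)\le\|F(x)\|\le L\,\mathrm{dist}(x,X^*)$ can take its place, when $F$ is Lipschitz continuous and its potential is constant on the solution set $X^*$. The answer changes at the positive root $\kappa_*=1.1996\ldots$ of $\kappa\tanh\kappa=1$. If $L/\mu\le\kappa_*$, a method that knows the constants and uses only values of $F$ halves the residual with a number of evaluations independent of the dimension $n$. As a safeguard, it makes the symmetric adjoint Broyden method globally convergent. For every larger ratio there is a fixed Lipschitz constant for which halving the residual takes $e^{\Theta(n)}$ queries in the worst case. This holds even for randomized methods that use all derivatives, and for problems with a unique nonsingular solution. Without symmetry, such a lower bound holds for every ratio above one.

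**Key words:** *symmetric nonlinear equations, error bound, global convergence, evaluation complexity, adjoint Broyden update*

**Mathematics Subject Classification:** *65H10, 65Y20, 90C26, 90C53*

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable. The system is called symmetric if $F'(x)=F'(x)^T$ for all $x$. In that case $F=\nabla f$ for a potential $f$, and the solutions may be saddle points of $f$. We write $X^*$ for the solution set and $\|\cdot\|$ for the Euclidean norm.

Li and Fukushima [8] used symmetry to approximate the gradient of $\|F\|^2$ by one extra value of $F$, and obtained a globally and superlinearly convergent BFGS method. Gu et al. [5] gave a norm descent version. Cao and Li [4] introduced the symmetric adjoint Broyden update, which has both the least change property and heredity, and proved its global and superlinear convergence. These results assume that $F'$ is nonsingular on a whole level set of $\|F\|$. That assumption excludes the stationary points of $\|F\|^2$ that do not solve (1.1).

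In local theory, the standard substitute for nonsingularity is an error bound [12]. In this paper we study its global form

$$\mu\,\mathrm{dist}(x,X^*)\le\|F(x)\|\le L\,\mathrm{dist}(x,X^*),\qquad\forall x\in R^n. \tag{1.2}$$

If the solutions minimize $f$ and $F$ is Lipschitz continuous, (1.2) makes gradient descent converge linearly for every ratio $L/\mu$ [7]. That argument does not apply to saddle points. Norm descent is not enough either: for every ratio above one, (1.2) allows local minimizers of $\|F\|$ that are not solutions. An example with $n=1$ is $F(x)=x(1+\psi(x))$, where $\psi$ is small, compactly supported and rapidly oscillating.

Exponential lower bounds for general equations go back to Sikorski [9] and to Hirsch, Papadimitriou and Vavasis [6]. Bernasconi et al. [2] proved one for stationary points of min-max problems on a box, at accuracy inverse polynomial in $n$. Su, Zhang and Zhao [11] studied the uniformly nonsingular case, and carried Sikorski's dimensional barrier over to gradient maps with a unique stationary point. As far as we know, it has not been determined when (1.2) suffices to solve symmetric equations efficiently.

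Let $\kappa_*=1.199678\ldots$ be the positive root of

$$\kappa\tanh\kappa=1. \tag{1.3}$$

Let $\Lambda$ be a Lipschitz constant of $F$. We prove the following results.

(i) Suppose that $F$ is symmetric, $f$ is constant on $X^*$, and $L/\mu\le\kappa_*$. Given $\mu,L,\Lambda$, one can halve the residual from any point with $O((\Lambda/\mu)^6)$ values of $F$, in every dimension. The solutions need not be isolated.

(ii) For each ratio $L/\mu>\kappa_*$ there is a value of $\Lambda/\mu$, independent of $n$, for which halving the residual of a symmetric system needs $e^{\Omega(n)}$ queries. The hard problems have a unique solution, at which the Jacobian has condition number one and any prescribed indefinite inertia. They satisfy all assumptions of [4] except nonsingularity away from the solution.

(iii) Without symmetry, each ratio $L/\mu>1$ admits such a lower bound, again with a suitable fixed $\Lambda/\mu$.

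Thus symmetry moves the onset of exponential complexity from $1$ to exactly $\kappa_*$.

Section 2 derives the procedure behind (i). Section 3 combines it with the update of [4] and proves global convergence, which is superlinear at an isolated solution near which $F'$ is Lipschitz continuous. Section 4 proves (ii) and (iii). Section 5 describes what remains open.

## 2 Ascent-Extrapolation Step

In this section and the next we make the following assumption.

**Assumption 2.1.** (i) $F=\nabla f$ is continuously differentiable and $\Lambda$-Lipschitz on $R^n$.

(ii) The set $X^*$ is nonempty and (1.2) holds with $\mu>0$.

(iii) The potential $f$ takes a single value $f^*$ on $X^*$.

Condition (iii) is automatic if the solution is unique or $X^*$ is convex. Our methods use $\mu,L,\Lambda$, but neither $f^*$ nor any value of $f$.

By enlarging $L$ and $\Lambda$ if necessary, we may suppose that $9\mu/8\le L\le\Lambda$. Put

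$$\kappa=\frac L\mu,\qquad\lambda=\frac\Lambda\mu,\qquad\nu=\frac{\kappa\lambda}{\kappa+\lambda}.$$

The condition that we need is

$$\Delta:=\operatorname{arcoth}\kappa-\nu>0. \tag{2.1}$$

It holds whenever $\kappa\le\kappa_*$, because then $\operatorname{arcoth}\kappa\ge\kappa$ and

$$\Delta\ge\kappa-\nu=\frac{\kappa^2}{\kappa+\lambda}\ge\frac1{2\lambda}. \tag{2.2}$$

For the rest of this section we assume (2.1), and we divide $F$ by $\mu$ so that $\mu=1$. Since $\kappa/2\le\nu\le\kappa$, we have $\kappa<1.55$, $\nu<2$ and $\Delta<1$. Define

$$I(s)=\int_0^s\sqrt{1+t^2}\,dt,\qquad a=(\kappa^2-1)^{-1/2}.$$

Then $0.8<a<2$ and $I(a)<3$. From $\sqrt{1+a^2}=\kappa a$ we get

$$2I(a)=a\sqrt{1+a^2}+\operatorname{arsinh}a=\kappa a^2+\operatorname{arcoth}\kappa. \tag{2.3}$$

The following picture motivates the method. Let an ascent path of $f$ start at level $f^*$, at distance one from a unique solution. Suppose that it stays in the hyperplane perpendicular to the direction of that solution, and so does not reveal this direction. When it has reached distance $s$ from its start, $f$ has risen by at least $I(s)$ and by at most $\kappa(1+s^2)/2$. The maximum of $2I(s)/(1+s^2)$ is $\kappa_*$. Below this ratio the path must leave the hyperplane, and we can use it to locate the solution more accurately.

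The first lemma turns a gain in potential into a lower bound on distance.

**Lemma 2.2.** *Let $y\in R^n$, $\bar y=y+F(y)/\lambda$ and $z\in X^*$. Then*

$$\nu\|\bar y-z\|^2\ge2(f(y)-f^*)+\|F(y)\|^2/\lambda.$$

*Proof.* For every $x$ we have

$$f(y)+\frac{\|F(y)\|^2}{2\lambda}-\frac\lambda2\|x-\bar y\|^2\le f(x)\le f^*+\frac\kappa2\|x-z\|^2.$$

The first inequality is the quadratic lower bound at $y$ given by the Lipschitz continuity of $F$. The second follows by integrating the upper bound in (1.2) from $z$ to $x$. Now use

$$\min_x\{\kappa\|x-z\|^2+\lambda\|x-\bar y\|^2\}=\nu\|\bar y-z\|^2.\qquad\square$$

As in geometric descent [3], we maintain a ball that contains a solution and shrink it. Set

$$\gamma=\Delta/20,\qquad K=\lceil a\lambda/\gamma\rceil,\qquad h=a/K\le\gamma/\lambda.$$

**Procedure 2.3. Ascent-Extrapolation Step**

**Step 0.** Given $x\in R^n$ and $r>0$, let $y_0=x$ and $j=0$.

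**Step 1.** Compute $p_j=\|F(y_j)\|/r$. If $p_j\le1/2$, return $x_+=y_j$.

**Step 2.** If $h\sum_{i<j}p_i\ge I(a-2h)$, let $J=j$ and go to Step 3. Otherwise let $y_{j+1}=y_j+hF(y_j)/p_j$, increase $j$ by one and go to Step 1.

**Step 3.** Write $b_i=a-(J-i)h$. If $J\le K$, take $i=0$. Otherwise take $i\in\{J-K,\ldots,J-1\}$ with $p_i^2\le1+b_i^2$.

**Step 4.** Let $\bar y=y_J+F(y_J)/\lambda$ and $d=(J-i)h+p_J/\lambda$. Return

$$x_+=y_i-\theta(\bar y-y_i),\qquad\theta=(b_i+\gamma/20)/d.$$

**Proposition 2.4.** *Suppose that $\mathrm{dist}(x,X^*)\le r$ and $f(x)\ge f^*-\gamma r^2$. Then Procedure 2.3 is well defined, uses $O(\lambda/\gamma)$ values of $F$, and gives*

$$\mathrm{dist}(x_+,X^*)^2\le(1-\gamma^2/400)r^2,\qquad\|x_+-x\|\le10r.$$

*Proof.* Replacing $f$ by $r^{-2}f(r\,\cdot)$, we may take $r=1$. Each ascent step has length $h$ and adds more than $h/2$ to the sum in Step 2. Since $I(a)<3$, every index $j$ that is reached satisfies $jh\le7$. This gives the evaluation count. If the procedure returns in Step 1, then $\mathrm{dist}(x_+,X^*)\le1/2$ and both conclusions hold. Suppose that it reaches Step 3.

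If $J>K$ and no admissible index existed, then

$$h\sum_{i<J-1}p_i\ge h\sum_{l=2}^{K-1}\sqrt{1+(a-lh)^2}\ge I(a-2h).$$

This contradicts the minimality of $J$. Hence $i$ exists, and $b:=b_i\in[0,a]$. There is a point $z\in X^*$ with

$$\|y_i-z\|^2\le1+b^2. \tag{2.4}$$

For $J\le K$ this follows from $\mathrm{dist}(x,X^*)\le1$. For $J>K$ it follows from $\mathrm{dist}(y_i,X^*)\le p_i$.

The $j$th ascent step raises $f$ by at least $hp_j-\lambda h^2/2$. Also $I(a)-I(a-2h)\le2\sqrt5\,h$. Therefore

$$f(y_J)-f^*\ge-\gamma+I(a)-2\sqrt5\,h-\tfrac72\lambda h\ge I(a)-9\gamma.$$

Put $\ell=p_J/\lambda$. Lemma 2.2, (2.3) and the inequality $\kappa a^2+\lambda\ell^2\ge\nu(a+\ell)^2$ give

$$\nu\|\bar y-z\|^2\ge\operatorname{arcoth}\kappa-18\gamma+\kappa a^2+\lambda\ell^2\ge\nu+2\gamma+\nu(a+\ell)^2.$$

Since $\nu<2$ and $a+\ell=b+d$, we obtain

$$\|\bar y-z\|^2\ge1+\gamma+(b+d)^2. \tag{2.5}$$

Moreover $\|\bar y-y_i\|\le d$. It follows from (2.4) and (2.5) that

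$$\begin{aligned}
\|x_+-z\|^2&=(1+\theta)\|y_i-z\|^2-\theta\|\bar y-z\|^2+\theta(1+\theta)\|\bar y-y_i\|^2\\
&\le1-\theta\gamma+(\theta d-b)^2.
\end{aligned}$$

We have $\ell\le\mathrm{dist}(y_J,X^*)\le8$, so $d\le10$ and $\theta\ge\gamma/200$. Since $\theta d-b=\gamma/20$, the last bound is at most $1-\gamma^2/400$. Finally, $\|x_+-x\|\le Jh+\theta d\le10$. □

Proposition 2.4 needs approximate knowledge of the sign of $f(x)-f^*$. We remove this need by doubling the system.

**Theorem 2.5.** *Let Assumption 2.1 and (2.1) hold. From any $x$, one can compute with $O(\lambda\Delta^{-5})$ values of $F$ a point $H(x)$ such that*

$$\|F(H(x))\|\le\tfrac12\|F(x)\|,\qquad\|H(x)-x\|\le O(\Delta^{-2})\,\|F(x)\|/\mu.$$

*The implied constants are absolute. If $\kappa\le\kappa_*$, the number of values is $O(\lambda^6)$.*

*Proof.* We may assume $F(x)\ne0$. On $R^{2n}$ consider

$$\tilde f(x',x'')=f(x')-f(x''),\qquad\tilde F(x',x'')=(F(x'),-F(x'')).$$

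Both $\tilde F$ and $-\tilde F$ satisfy Assumption 2.1 with the same constants, with solution set $X^*\times X^*$ and critical value zero. Put

$$X_0=(x,x),\qquad r_l=\sqrt2\,\|F(x)\|(1-\gamma^2/400)^{l/2}.$$

Let $M=O(\gamma^{-2})$ be the first index with $r_M\le r_0/5$.

We maintain an estimate $\phi_l$ of $\tilde f(X_l)$, starting from the exact value $\phi_0=0$. For $l<M$, obtain $X_{l+1}$ from Procedure 2.3 with input $(X_l,r_l)$. Apply it to $\tilde F$ if $\phi_l\ge0$, and to $-\tilde F$ otherwise. Obtain $\phi_{l+1}$ by adding to $\phi_l$ the left rectangle approximation, with $N=\lceil1250M\lambda/\gamma\rceil$ nodes, of

$$\int_0^1\tilde F(X_l+tD_l)^TD_l\,dt,\qquad D_l=X_{l+1}-X_l.$$

We claim that for $l\le M$,

$$\mathrm{dist}(X_l,X^*\times X^*)\le r_l,\qquad|\phi_l-\tilde f(X_l)|\le\frac lM\cdot\frac{\gamma r_0^2}{25}.$$

This is true for $l=0$. If it is true for some $l<M$, the error in $\phi_l$ is at most $\gamma r_l^2$, so Proposition 2.4 applies with the chosen sign. It gives the next distance bound and $\|D_l\|\le10r_0$. The new quadrature error is at most $\lambda\|D_l\|^2/(2N)\le\gamma r_0^2/(25M)$. This proves the claim.

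Let $H(x)$ be the first component of $X_M$. Then

$$\|F(H(x))\|\le\kappa r_0/5\le\tfrac12\|F(x)\|,\qquad\|H(x)-x\|\le10Mr_0.$$

The cost is $O(MN)=O(\lambda\gamma^{-5})$. The last assertion follows from (2.2). □

## 3 A Safeguarded Adjoint Broyden Algorithm and Its Convergence

We now use $H$ in place of the line search in the method of Cao and Li [4].

**Algorithm 3.1. Safeguarded Symmetric Adjoint Broyden Method**

**Step 0.** Choose $x_0\in R^n$ and a symmetric matrix $B_0$. Let $k=0$.

**Step 1.** If $F(x_k)=0$, stop. If $B_k$ is nonsingular, let $d_k=-B_k^{-1}F(x_k)$. Otherwise let $d_k$ be a nonzero null vector of $B_k$.

**Step 2.** If

$$\|d_k\|\le2\|F(x_k)\|/\mu\quad\text{and}\quad\|F(x_k+d_k)\|\le\tfrac12\|F(x_k)\|, \tag{3.1}$$

let $x_{k+1}=x_k+d_k$. Otherwise let $x_{k+1}=H(x_k)$.

**Step 3.** Write $E_k=F'(x_{k+1})-B_k$. Let $P_k$ be the orthogonal projector onto the span of $\sigma_k=E_kd_k$, and set

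$$B_{k+1}=B_k+P_kE_k+E_kP_k-P_kE_kP_k. \tag{3.2}$$

**Step 4.** Increase $k$ by one and go to Step 1.

Formula (3.2) is the update of [4]. It needs only the products $F'(x_{k+1})d_k$ and $F'(x_{k+1})\sigma_k$. Below we suppose that the algorithm does not stop at an exact solution.

**Theorem 3.2.** *Let Assumption 2.1 and (2.1) hold. Then $\|F(x_k)\|\le2^{-k}\|F(x_0)\|$, and $\{x_k\}$ converges to a solution $\bar x$. Each iteration uses $O(\lambda\Delta^{-5})$ values of $F$ and two Jacobian-vector products.*

*Proof.* The residual bound and the cost follow from (3.1) and Theorem 2.5. These also bound $\|x_{k+1}-x_k\|$ by a constant multiple of $\|F(x_k)\|$. Hence

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty. \tag{3.3}$$

The limit is a solution by continuity. □

The next proof uses the bounded deterioration argument of [4, Lemma 3.4].

**Theorem 3.3.** *In addition, let $\bar x$ be an isolated solution and let $F'$ be Lipschitz continuous near $\bar x$. Then $x_{k+1}=x_k-B_k^{-1}F(x_k)$ for all large $k$, and the convergence is Q-superlinear.*

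*Proof.* Near $\bar x$ we have $\mathrm{dist}(x,X^*)=\|x-\bar x\|$. Thus (1.2) gives $\|F'(\bar x)d\|\ge\mu\|d\|$ for all $d$. Let

$$\alpha_k=\|F'(x_k)-B_k\|_F,\qquad\beta_k=\|F'(x_{k+1})-F'(x_k)\|_F,\qquad\delta_k=\frac{\|E_kd_k\|}{\|d_k\|}.$$

By (3.3), $\sum\beta_k<\infty$. Since $P_kE_kd_k=E_kd_k$, we have $\delta_k\le\|P_kE_k\|_F$. Formula (3.2) gives $F'(x_{k+1})-B_{k+1}=(I-P_k)E_k(I-P_k)$, so

$$\alpha_{k+1}^2\le\|E_k\|_F^2-\|P_kE_k\|_F^2\le(\alpha_k+\beta_k)^2-\delta_k^2.$$

Consequently $\{\alpha_k\}$ is bounded and $\sum\delta_k^2<\infty$. It follows that

$$(B_k-F'(\bar x))d_k=o(\|d_k\|).$$

For large $k$ we therefore have $B_kd_k\ne0$, so $B_k$ is nonsingular by Step 1. Moreover,

$$\|F(x_k)\|=\|B_kd_k\|\ge(\mu-o(1))\|d_k\|$$

and

$$F(x_k+d_k)=F(x_k)+F'(\bar x)d_k+o(\|d_k\|)=o(\|F(x_k)\|).$$

Thus (3.1) eventually holds, and (1.2) gives superlinear convergence. □

## 4 Lower Bounds

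In this section a *method* may be randomized, may query arbitrary points adaptively, and may do unlimited computation. A query returns the values of $F$ and all its derivatives, and also the value of $f$ in the symmetric case. We say that the method *succeeds* if its output $x$ satisfies $\|F(x)\|\le\frac12\|F(0)\|$.

We first construct a saddle in the plane. In polar coordinates $(s,t)=(r\sin\theta,r\cos\theta)$, a function $\varphi=\frac12r^2g(\theta)$ satisfies

$$\|\nabla\varphi\|^2=r^2\big(g^2+\tfrac14g'^2\big),\qquad\varphi_s=r\big(g\sin\theta+\tfrac12g'\cos\theta\big). \tag{4.1}$$

**Lemma 4.1.** *There is a Lipschitz function $(\theta,\tau)\mapsto g_\tau(\theta)$ on $R^2$, $2\pi$-periodic in $\theta$, with the following properties.*

*(a) For every $\tau$, $g_\tau^2+\frac14g_\tau'^2\le\kappa_*^2$ almost everywhere.*

*(b) On every interval where $|g_\tau|<1$, the function $g_\tau$ is strictly monotone and $g_\tau^2+\frac14g_\tau'^2\ge1$.*

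*(c) For $\tau\le0$, $g_\tau(\theta)=\sin2\theta$. For $\tau\ge1$, $g_\tau$ is a fixed function $g$ with $g(\pm\pi/2)=\pm1$ and*

$$g\sin\theta+\tfrac12g'\cos\theta=1,\qquad|\theta|<\pi/2. \tag{4.2}$$

*Proof.* For $t>0$, define $g$ by

$$\tfrac12r^2g(\theta)=\int_0^s\sqrt{\xi^2+t^2}\,d\xi.$$

With $s/t=\sinh u$, this means $g=\tanh u+u/\cosh^2u$. The gradient of the integral is $r(1,u/\cosh u)$. By (4.1) we get (4.2) and

$$g^2+\tfrac14g'^2=1+u^2/\cosh^2u.$$

The right side is largest when $u\tanh u=1$, where it equals $\kappa_*^2$. Also $g$ is odd and

$$dg/du=2(1-u\tanh u)/\cosh^2u.$$

So on $[0,\pi/2)$ the function $g$ increases from $0$ to $\kappa_*$, and then decreases to the limit $1$.

Divide $[\pi/2,3\pi/2]$ into three equal intervals with midpoints $c_1<c_2<c_3$. On the $j$th interval put

$$g(\theta)=(-1)^j\frac2{\sqrt3}\sin2(\theta-c_j).$$

There $g$ passes monotonically between $1$ and $-1$, and $g^2+\frac14g'^2=4/3<\kappa_*^2$. The resulting periodic function is continuous and satisfies (a) and (b).

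We deform $g$ to $\sin2\theta$ in two stages. First interpolate linearly between $g$ and $\bar g=\max\{-1,\min\{1,g\}\}$. This changes nothing where $|g|<1$. Elsewhere the absolute value stays at least one, and neither it nor the absolute value of the derivative increases. Hence (a) and (b) are preserved.

In each period, $\bar g$ makes four monotone passages between $-1$ and $1$, and it is constant between them. Let $\theta_j(y)$, $j=0,\ldots,3$, be their inverse functions, starting with the passage through the origin. Properties (a) and (b) on these passages say that

$$\frac1{2\sqrt{\kappa_*^2-y^2}}\le(-1)^j\theta_j'(y)\le\frac1{2\sqrt{1-y^2}},\qquad|y|<1. \tag{4.3}$$

The inverse branches $j\pi/2+\frac12(-1)^j\arcsin y$ of $\sin2\theta$ also satisfy (4.3). Interpolate linearly between corresponding branches. This preserves (4.3) and the cyclic order of the passages. Filling the gaps with the constants $\pm1$ gives functions that satisfy (a) and (b). They are uniformly Lipschitz in $\theta$ and their branches move at bounded speed, so they are also Lipschitz in the parameter. Running the two stages backwards on $0\le\tau\le1$ gives the required family. □

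**Lemma 4.2.** *For every $\varepsilon\in(0,1)$ there is $\varphi\in C^\infty(R^2)$, with bounded second and third derivatives, such that $\varphi(s,t)=st$ near the origin and*

$$(1-\varepsilon)r\le\|\nabla\varphi(s,t)\|\le(\kappa_*+\varepsilon)r,\qquad\varphi_s(s,1)\ge(1-\varepsilon)\sqrt{1+s^2}. \tag{4.4}$$

*Proof.* Let $G(\theta,\tau)$ be the convolution of $g_\tau(\theta)$ with a product of nonnegative even mollifiers supported in $[-\omega,\omega]$, where $\omega$ is small. By convexity and (a), $G^2+\frac14G_\theta^2\le\kappa_*^2$.

For the lower bound, consider the square of side $2\omega$ centered at $(\theta,\tau)$. On it, the unsmoothed function differs from $G(\theta,\tau)$ by $O(\omega)$. If its absolute value is at least one somewhere in the square, then $G^2\ge1-O(\omega)$.

Otherwise each $g_{\tau'}$ is strictly monotone across the square. The direction is the same for all $\tau'$, because $g_{\tau'}(\theta+\omega)-g_{\tau'}(\theta-\omega)$ is continuous and nonzero. Hence (b) gives $\frac14G_\theta^2\ge1-G^2-O(\omega)$. In both cases,

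$$1-O(\omega)\le G^2+\tfrac14G_\theta^2\le\kappa_*^2.$$

By (c) and the boundedness of $g'$, the left side of (4.2) is $1+O(\omega)$ almost everywhere on $|\theta|\le\pi/2+\omega$. Therefore

$$G\sin\theta+\tfrac12G_\theta\cos\theta=1+O(\omega),\qquad|\theta|\le\pi/2,\quad\tau\ge1+\omega.$$

For $\tau\le-\omega$ we have $G=c_\omega\sin2\theta$, with $c_\omega=1+O(\omega)$. For $\beta>0$, define

$$\varphi=\frac{r^2}{2c_\omega}\,G(\theta,\,2+\beta\ln r).$$

This function equals $st$ for small $r$ and is homogeneous of degree two for $r\ge1$. So it is smooth, with bounded second and third derivatives. The dependence on $\ln r$ adds to the gradient a term of norm at most $\beta r\sup|G_\tau|/(2c_\omega)$. Taking first $\omega$ and then $\beta$ small, we obtain (4.4) from (4.1). □

Next we hide one axis of this saddle in a random direction. Hiding a direction by concentration of measure is a standard device; see, for example, [10]. The second inequality in (4.4) allows us to do it with almost no loss in the ratio $L/\mu$.

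Let $1\le k\le n/2$ and write $x=(s,w,v)\in R\times R^{n-k}\times R^{k-1}$. Fix $\varepsilon\in(0,1/4)$ and take $\varphi$ from Lemma 4.2. For a sufficiently large $S$, choose a smooth odd function $\Psi$ with

$$\Psi=0\ \text{ on }[-1,1],\qquad\Psi(y)=y\ \text{ for }|y|\ge S,\qquad0\le\Psi'\le1+\varepsilon.$$

For a unit vector $e\in R^{n-k}$ and $\eta>0$, put

$$\rho=\sqrt{1+\|x\|^2},\qquad p=e^Tw,\qquad q=\eta\rho\,\Psi\Big(\frac p{\eta\rho}\Big),\qquad x^*=(0,e,0),$$

and define

$$f_e(x)=\varphi(s,1-q)+\tfrac12\big(\|w\|^2-q^2-\|v\|^2\big). \tag{4.5}$$

**Lemma 4.3.** *For all sufficiently small $\eta$, depending only on $\varepsilon$, $\varphi$ and $\Psi$,*

$$(1-2\varepsilon)\|x-x^*\|\le\|\nabla f_e(x)\|\le(1+2\varepsilon)(\kappa_*+\varepsilon)\|x-x^*\|,\qquad\forall x\in R^n. \tag{4.6}$$

*The second and third derivatives of $f_e$ have operator norms bounded independently of $n,k,e$. On a ball about $x^*$ whose radius is independent of $n,k,e$, the Hessian is a constant orthogonal matrix with exactly $k$ negative eigenvalues.*

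*Proof.* Write $w_\perp=w-pe$. Outside the layer $|p|\le S\eta\rho$ we have $q=p$, and hence

$$\|\nabla f_e\|^2=\|\nabla\varphi(s,1-p)\|^2+\|w_\perp\|^2+\|v\|^2.$$

There (4.6) follows from (4.4). For small $\eta$, a fixed ball about $x^*$ lies outside the layer, and on a smaller fixed ball

$$f_e=s(1-p)+\tfrac12(\|w_\perp\|^2-\|v\|^2).$$

This proves the assertion about the Hessian.

Now let $x$ lie in the layer. The implied constants in this paragraph depend only on $\varphi$ and $\Psi$. We have $p,q=O(\eta\rho)$ and $\nabla q=(0,\Psi'e,0)+O(\eta)$, where $\Psi'$ is evaluated at $p/(\eta\rho)$. Differentiating (4.5) and using the bound on $\nabla^2\varphi$ gives

$$\nabla f_e=\big(\varphi_s(s,1),\ w_\perp-\Psi'\varphi_t(s,1)e,\ -v\big)+O(\eta\rho).$$

By (4.4), the norm of the leading vector lies between $1-\varepsilon$ and $(1+\varepsilon)(\kappa_*+\varepsilon)$ times

$$(1+s^2+\|w_\perp\|^2+\|v\|^2)^{1/2}=(\rho^2-p^2)^{1/2}.$$

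Both this quantity and $\|x-x^*\|=(\rho^2-2p)^{1/2}$ equal $\rho(1+O(\eta))$. This proves (4.6) for small $\eta$.

Finally, fix $\eta$. For $j=1,2,3$ we have $\|D^j\rho\|\le C\rho^{1-j}$. As a function of $(p,\rho)$, $q$ is homogeneous of degree one and is linear outside the layer. Hence $\|D^jq\|\le C\rho^{1-j}$, with $C$ independent of $n,k,e$. Also $|q|+\|\nabla\varphi(s,1-q)\|\le C\rho$. The chain rule now gives the derivative bounds. □

**Theorem 4.4.** *For every $\kappa>\kappa_*$ there are constants $\Lambda,c>0$ with the following property. Let $n\ge2$ and $1\le k\le n-1$. For every method that makes at most $N$ queries, there is a smooth map $F=\nabla f$ on $R^n$ such that:*

*(a) $\|x-x^*\|\le\|F(x)\|\le\kappa\|x-x^*\|$ for all $x$, where $\|x^*\|=1$;*

*(b) $F$ and $F'$ are $\Lambda$-Lipschitz;*

*(c) $F'(x^*)$ has condition number one and exactly $k$ negative eigenvalues;*

*(d) the method succeeds with probability at most $2(N+1)\exp(-cn)$.*

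*Proof.* Replacing $f$ by $-f$ exchanges $k$ and $n-k$, so we may assume $k\le n/2$. Choose $\varepsilon$ with

$$\frac{(1+2\varepsilon)(\kappa_*+\varepsilon)}{1-2\varepsilon}\le\min\{\kappa,3/2\}.$$

Choose $\eta\le1/8$ as in Lemma 4.3. Then $f=f_e/(1-2\varepsilon)$ satisfies (a)–(c) for every $e$.

On the open set $U_e=\{x:|e^Tw|<\eta\rho\}$ we have $q=0$. There $f$ agrees with

$$f_\circ(x)=\frac{\varphi(s,1)+\frac12(\|w\|^2-\|v\|^2)}{1-2\varepsilon},$$

which does not depend on $e$. No point of $U_e$ is a successful output, because on $U_e$

$$\|F(x)\|\ge(\rho^2-2\eta\rho)^{1/2}\ge\sqrt3/2>3/4\ge\tfrac12\|F(0)\|.$$

Let $e$ be uniformly distributed on the unit sphere. In $R^m$, the cap $\{e:e^Tu\ge\eta\}$ with $\|u\|=1$ has measure at most $\exp(-m\eta^2/2)$ [1, Lemma 2.2]. So for each fixed $x$,

$$\Pr(x\notin U_e)\le2\exp(-n\eta^2/4).$$

Fix the random choices of the method and run it on $f_\circ$ for at most $N$ queries. Its queries and output form a list of at most $N+1$ points that does not depend on $e$. If all of them lie in $U_e$, then by induction the run on $f$ is identical, and it fails. A union bound shows that the success probability, averaged over $e$ and the random choices, is at most $2(N+1)\exp(-n\eta^2/4)$. Some $e$ therefore satisfies (d) with $c=\eta^2/4$. □

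Without symmetry we are free to rescale the residual point by point, and the threshold drops to one.

**Theorem 4.5.** *For every $\kappa>1$ there are $\Lambda,c>0$ with the following property. For every $n\ge2$ and every method that makes at most $N$ queries, some smooth, not necessarily symmetric, map on $R^n$ satisfies (a), (b) and (d) of Theorem 4.4.*

*Proof.* Take $k=1$ and $\varepsilon=1/10$ in (4.5). Set $\hat F_e(x^*)=0$ and, for $x\ne x^*$,

$$\hat F_e(x)=(\rho^2-2q)^{1/2}\frac{\nabla f_e(x)}{\|\nabla f_e(x)\|}.$$

The scalar factor equals $\|x-x^*\|$ outside the layer and $(1+O(\eta))\|x-x^*\|$ inside it. Thus, for small $\eta\le1/8$, a constant multiple of $\hat F_e$ satisfies (a) with ratio at most $\min\{\kappa,3/2\}$.

By Lemma 4.3, $\hat F_e=\nabla f_e$ on a fixed ball about $x^*$. Outside that ball, both $(\rho^2-2q)^{1/2}$ and $\|\nabla f_e\|$ lie between fixed positive multiples of $\rho$. The quotient rule and the derivative bounds above give (b). Finally, on $U_e$ the map agrees with one that does not depend on $e$. So the proof of (d) applies unchanged. □

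The exponential order in these bounds cannot be increased. Under (1.2), the ball about $x$ of radius $r=\|F(x)\|/\mu$ contains a solution. This ball has an $r/(2\kappa)$-net of at most $(1+4\kappa)^n$ points, and one of them has residual at most $\frac12\|F(x)\|$. Together with Theorems 2.5 and 4.4, this gives the threshold.

**Corollary 4.6.** *Fix $\kappa=L/\mu\ge1$. Consider the worst-case number of queries needed to halve the residual, with probability at least $1/2$, under Assumption 2.1 with known constants.*

*(a) If $\kappa\le\kappa_*$, it is $O((\Lambda/\mu)^6)$, uniformly in $n$.*

*(b) If $\kappa>\kappa_*$, it is $e^{\Theta(n)}$ as $n\to\infty$, for every sufficiently large fixed $\Lambda/\mu$.*

## 5 Final Remarks

For symmetric systems with a single critical value, the error bound (1.2) gives dimension-free complexity for all Lipschitz constants exactly when $L/\mu\le\kappa_*$. Above this ratio, even a unique and perfectly conditioned solution does not prevent exponential cost.

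Some questions remain open. If only $\Lambda$ and the lower bound in (1.2) are specified, we may take $L=\Lambda$. Condition (2.1) then reads $\lambda\tanh(\lambda/2)<1$, that is, $\Lambda/\mu<1.5434\ldots$, while Theorem 4.4 gives exponential cost once $\Lambda/\mu$ exceeds an absolute constant. We have not closed this gap. We also do not know whether Assumption 2.1(iii) can be dropped, and our lower bound does not address systems that equal a known linear map outside a ball. The constants in Theorem 2.5 are large and have not been optimized, and Algorithm 3.1 has not been tested numerically.

## References

[1] K. Ball, An elementary introduction to modern convex geometry, in: *Flavors of Geometry*, MSRI Publ. 31, Cambridge University Press, 1997, pp. 1–58.

[2] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806, 2026.

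[3] S. Bubeck, Y.T. Lee and M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187, 2015.

[4] H.P. Cao and D.H. Li, Adjoint Broyden methods for symmetric nonlinear equations, *Pac. J. Optim.* 13 (2017) 645–663.

[5] G.Z. Gu, D.H. Li, L.Q. Qi and S.Z. Zhou, Descent directions of quasi-Newton methods for symmetric nonlinear equations, *SIAM J. Numer. Anal.* 40 (2002) 1763–1774.

[6] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989) 379–416.

[7] H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition, in: *ECML PKDD 2016*, Springer, 2016, pp. 795–811.

[8] D.H. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.* 37 (1999) 152–172.

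[9] K. Sikorski, Optimal solution of nonlinear equations satisfying a Lipschitz condition, *Numer. Math.* 43 (1984) 225–240.

[10] Y. Singer and J. Vondrák, Information-theoretic lower bounds for convex optimization with erroneous oracles, in: *Advances in Neural Information Processing Systems 28*, 2015.

[11] H. Su, L. Zhang and J. Zhao, First-order optimization under uniform nondegeneracy: geometry, computation, and information, arXiv:2609.06946, 2026.

[12] N. Yamashita and M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing Suppl.* 15 (2001) 239–249.
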